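# A Short Proof of the Non-asymptotic Bound for High-Dimensional Single-Index Models with Gaussian Copula Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Tao (2021) estimate a sparse single-index model by thresholding an average derivative estimator whose score is fitted under a Gaussian copula. This paper gives a short proof of their non-asymptotic error bound (their Theorem 1). Conditioning on one covariate reduces the kernel part of the problem to a univariate statistic. This statistic has bounded differences on a likely event, and we find its mean by integrating a logarithmic derivative by parts. The argument also reveals a boundary term that the original proof omits. We recover the stated bound when the bandwidths are not undersmoothed, or when the kernel is symmetric and the weights vanish at the trimming points. For indicator weights and small bandwidths the stated bound is false, and we prove it with an additional term whose order cannot be improved in general.

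**Keywords:** average derivatives; bounded differences; Gaussian copula; single-index models; trimming

## 1 Introduction

In a single-index model, a response depends on $p$ covariates through one linear combination:

$$Y_i=m(X_i^\top\beta_0)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid X_i]=0,\qquad i=1,\dots,n. \tag{1.1}$$

The link $m$ is unknown and $|\beta_0|_2=1$. The average derivative estimator (ADE) seeks the direction $\beta_0$ by averaging $Y$ against the score of the covariates. Liu and Tao (2021), henceforth LT, make this feasible for $p\gg n$ by assuming a Gaussian copula. Their Theorem 1 states that the thresholded ADE has $\ell_2$ error at most $\sqrt{s_\beta}\lambda_\beta$ and $\ell_1$ error at most $s_\beta\lambda_\beta$, with probability $1-O(p^{-1})$, whenever

$$\lambda_\beta\ge C\left(s_\Omega\sqrt{\frac{\log p}{n}}+\max_j h_j^r+M_\Omega^{1-q}c_\Omega\Big(\frac{\log p}{n}\Big)^{(1-q)/2}\right). \tag{1.2}$$

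Here $s_\beta$ is the sparsity of the target, and $s_\Omega$ counts the nonzero off-diagonal entries of the copula's precision matrix. The other symbols are defined in Sections 2 and 3.

LT linearize the estimated score into four leading terms and a five-part remainder. They control these with Hoeffding decompositions, Major's (2006) inequality for degenerate U-processes, and maximal inequalities for VC-type classes. We know of no other proof.

Our proof avoids that expansion and those tools. It has three steps. First, Hölder's inequality replaces the estimated copula quantities by the true ones. Second, we condition on the $j$-th covariate, which freezes its kernel estimates and lets us replace the response by a conditional mean. Third, McDiarmid's inequality handles the remaining univariate statistic. Its mean follows from the identity $\hat f'/\hat f=(\log\hat f)'$. Throughout, the derivative estimate $\hat f'$ only has to be bounded, and no rate for it is used.

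The theorem cannot be proved exactly as printed, because Proposition 2 below is a counterexample. In general, (1.2) needs the additional term $\max_j\sqrt{\log p/(nh_j)}$. We prove the corrected theorem, give conditions under which no correction is needed, and show that the $s_\Omega$ term can always be dropped. Remarks 2.1 and 3.1 list the other differences from the printed formulation. We do not treat LT's results on de-biased inference.

**Related Literature.** The ADE is due to Härdle and Stoker (1989) and Powell et al. (1989). Yang et al. (2017) threshold it when the score is known. Newey and Stoker (1993) and Cattaneo et al. (2013) study weighted versions in fixed dimension, the latter under weak bandwidth conditions. Yu (2014) shows that the root-$n$ rate fails when the density does not vanish at the boundary of its support. Our counterexample is the analogous effect at a trimming point.

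Several of our devices come from earlier work. Singh and Póczos (2014) apply McDiarmid's inequality to plug-in density functionals, and Bousquet and Elisseeff (2002) combine it with a leave-one-out calculation of the mean. We extend a statistic from a likely set as in Combes (2015). The use of Gaussian concentration to couple normal scores with latent Gaussian columns appears, with a sharper mean bound, in arXiv:2612.30003. The deterministic part of Lemma 3 follows Cai et al. (2011), and its probabilistic part follows Barber and Kolar (2018). Our main contribution is the reduction to Lemma 1 and the proof of that lemma.

**Notation.** Let $p\ge2$ and $\delta=\sqrt{\log p/n}$. For a matrix, $\|A\|_1$ is the largest absolute column sum and $\|A\|_\infty$ is the largest absolute entry. We write $\mathbb P_n$ for a sample average, $P$ for its population counterpart, and $[u]_a^b=u(b)-u(a)$. The standard normal density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the kernel and the constants in the assumptions. They do not depend on $n,p,j,c_\Omega$ or $M_\Omega$.

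**Organization.** Section 2 recalls the estimator, Section 3 states the results, and Section 4 concludes. Appendix A derives the results from three lemmas, which are proved in Appendix B.

## 2 Semiparametric Estimation

Let the $j$-th covariate have distribution function $F_j$ and density $f_j$, and put $Z_j=\Phi^{-1}(F_j(X_j))$. Under a Gaussian copula, $Z\sim\mathbb N(0,\Sigma)$ for a correlation matrix $\Sigma$. With $\Omega=\Sigma^{-1}$ and $U=(I-\Omega)Z$, the score of $X$ has coordinates

$$\dot l_j(X)=\frac{f_j'(X_j)}{f_j(X_j)}+\frac{U_j}{\phi(Z_j)}f_j(X_j).$$

Let $w_j$ be a weight vanishing outside $\mathcal X_j=[a_j,b_j]$. LT take the indicator of $\mathcal X_j$. The target and its sparsity are

$$\beta^*_{0,j}=\mathbb E[Yw_j(X_j)\dot l_j(X)],\qquad s_\beta=|\beta_0^*|_0.$$

**Step E1(i). Marginal features.** Set

$$\hat f_j(x)=\frac1{nh_j}\sum_iK\Big(\frac{X_{ij}-x}{h_j}\Big),\qquad \hat F_j(x)=\frac1{n+1}\sum_i\mathbb I\{X_{ij}\le x\}.$$

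Let $\hat f_j'$ be the derivative of $\hat f_j$, and let $\hat Z_{ij}=\Phi^{-1}(\hat F_j(X_{ij}))$.

**Step E1(ii). Precision matrix.** Let $\hat\tau_{jk}$ be the average of $\operatorname{sign}(X_{ij}-X_{i'j})\operatorname{sign}(X_{ik}-X_{i'k})$ over $i<i'$, and put $\hat\Sigma_{jk}=\sin(\pi\hat\tau_{jk}/2)$. Let the $j$-th column of $\tilde\Omega$ minimize $|\omega|_1$ subject to $|\hat\Sigma\omega-\mathbf e_j|_\infty\le\lambda_\Omega$. The CLIME estimate $\hat\Omega_{jk}=\hat\Omega_{kj}$ is whichever of $\tilde\Omega_{jk},\tilde\Omega_{kj}$ is smaller in absolute value. Put $\hat U_i=(I-\hat\Omega)\hat Z_i$.

**Step E2. Thresholding.** Compute

$$\check\beta_j=\frac1n\sum_iY_iw_j(X_{ij})\left[\frac{\hat f_j'(X_{ij})}{\hat f_j(X_{ij})}+\frac{\hat U_{ij}}{\phi(\hat Z_{ij})}\hat f_j(X_{ij})\right].$$

The estimator $\hat\beta_n^*$ minimizes $|\beta|_2^2-2\check\beta^\top\beta+\lambda_\beta|\beta|_1$. Equivalently,

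$$\hat\beta^*_{n,j}=\operatorname{sign}(\check\beta_j)\,(|\check\beta_j|-\lambda_\beta/2)_+. \tag{2.1}$$

**Remark 2.1.** This is the estimator in LT's equation (2.8), which their proof analyzes. Their (2.6) thresholds at $\lambda_\beta$ instead, and for that version the error bounds double. We have corrected misprints in Kendall's tau and in the sign of $\hat f_j'$. The divisor $n+1$ avoids evaluating $\Phi^{-1}(1)$.

As in LT's proof, $s_\beta$ counts the support of $\beta_0^*$. It equals $|\beta_0|_0$ when the two vectors are proportional. Whether trimming preserves proportionality is a separate identification question, on which Theorem 1 does not depend.

## 3 Theoretical Results

### 3.1 Rate of Convergence

The following conditions hold uniformly in $j$. The constant $c_1$ is sufficiently small and $C_1$ is sufficiently large.

**Assumption 1.** The data are i.i.d. from (1.1), and $\|Y\|_{\psi_2}\le C$. The link is continuously differentiable, and

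$$\mathbb E\big[m(X^\top\beta_0)^2+|m'(X^\top\beta_0)|\ \big|\ X_j=x\big]\le C\quad\text{for }x\in\mathcal X_j.$$

**Assumption 2.** The copula is Gaussian, and the eigenvalues of $\Omega$ lie in $[c,C]$. For some $q\in[0,1)$, we have $\max_j\sum_k|\Omega_{kj}|^q\le c_\Omega$. Also, $\|\Omega\|_1\le M_\Omega\le1/\delta$.

**Assumption 3.** On $\mathcal X_j^+=[a_j-c,b_j+c]$, the density satisfies $c\le f_j\le C$ and has continuous derivatives up to order $r\ge1$, all bounded by $C$. On $\mathcal X_j$, the weight $w_j$ is bounded by $1$ and is $C$-Lipschitz.

**Assumption 4.** The kernel $K$ is absolutely continuous and supported in $[-1,1]$, and $K'$ has bounded variation. Moreover, $\int K=1$ and $\int t^lK(t)\,dt=0$ for $1\le l<r$. The tuning parameters are nonrandom, with

$$h_j\le c_1,\qquad nh_j^3\ge C_1\log(np),\qquad C_1\delta\le\lambda_\Omega\le C\delta.$$

**Remark 3.1.** These conditions differ from LT's printed ones as follows.

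(i) Assumption 1 holds if $\varepsilon$ is sub-Gaussian and $m,m''$ are bounded on $\mathbb R$. LT bound the link only over $\prod_j\mathcal X_j$, but their proof also uses that $Y$ is sub-Gaussian. Some control outside this box is necessary, because $w_j$ trims only one coordinate. With a linear link and independent Cauchy covariates, $\beta_0^*$ does not exist.

(ii) We read their condition $nh_j^{-3}/\log p\to\infty$ as $nh_j^3/\log p\to\infty$. Replacing $\log p$ by $\log(np)$ changes nothing when $p\ge n^c$, which includes their regime $p\gg n$. We treat bandwidths as nonrandom, as their proof does.

(iii) The trimming sets are intervals, as in their implementation. We impose smoothness on a neighborhood because the kernel reaches beyond $\mathcal X_j$. We do not need $f_j^{(r)}$ to be Lipschitz.

(iv) The condition $M_\Omega\le1/\delta$ excludes only cases in which the rate in (1.2) exceeds one. In those cases even the zero vector meets the claimed error bounds. Both $c_\Omega$ and $M_\Omega$ may grow with $n$.

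Define

$$\rho_n=\max_jh_j^r+c_\Omega(M_\Omega\delta)^{1-q},$$

so that (1.2) reads $\lambda_\beta\ge C(s_\Omega\delta+\rho_n)$. Also define

$$\nu_n=\begin{cases}0,&\text{if }K'(0)=0\text{ and }w_j(a_j)=w_j(b_j)=0\text{ for all }j,\\ \max_j\sqrt{\log p/(nh_j)},&\text{otherwise.}\end{cases}$$

**Theorem 1 (Non-asymptotic Bounds).** Under Assumptions 1–4, suppose that $\lambda_\beta\ge C(\rho_n+\nu_n)$ for a sufficiently large $C$. Then, with probability $1-O(p^{-1})$,

$$|\hat\beta^*_{n,j}-\beta^*_{0,j}|\le\min\{\lambda_\beta,|\beta^*_{0,j}|\}\quad\text{for all }j, \tag{3.1}$$

and therefore

$$|\hat\beta_n^*-\beta_0^*|_2\le\sqrt{s_\beta}\,\lambda_\beta,\qquad|\hat\beta_n^*-\beta_0^*|_1\le s_\beta\lambda_\beta. \tag{3.2}$$

Thus LT's conclusion holds under their own condition (1.2) whenever $\nu_n=O(s_\Omega\delta+\rho_n)$. This covers indicator weights if $h_j\ge c(\log p/n)^{1/(2r+1)}$ for all $j$. It covers all bandwidths in Assumption 4 if the kernel is symmetric and the weights vanish at the endpoints.

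**Corollary 1 (Normalized Estimator).** Suppose also that $\beta_0^*=\mu\beta_0$ and $\lambda_\beta<|\mu|\beta_{0,1}$. Let $\hat\beta_n=\operatorname{sign}(\hat\beta^*_{n,1})\hat\beta_n^*/|\hat\beta_n^*|_2$. On the same event,

$$|\hat\beta_n-\beta_0|_\ell\le2s_\beta^{1/\ell}\lambda_\beta/|\mu|,\qquad\ell=1,2.$$

### 3.2 The Effect of Trimming

Theorem 1 follows from an expansion that isolates the endpoints. Put

$$G_j(x)=w_j(x)\,\mathbb E[Y\mid X_j=x],\qquad B_j=\big[G_j(\hat f_j-f_j)\big]_{a_j}^{b_j}.$$

**Proposition 1.** Under Assumptions 1–4, with probability $1-O(p^{-1})$,

$$|\check\beta_j-\beta^*_{0,j}-B_j|\le C\Big(\rho_n+\frac{|K'(0)|}{nh_j^2}\Big)\quad\text{for all }j.$$

The term $B_j$ is a pointwise density estimation error, so it has a nonparametric rate. In LT's Hoeffding decomposition it would arise from the projection onto the second argument of the U-statistic kernel, which their Proposition 1 leaves out.

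**Proposition 2 (The Additional Term Is Necessary).** Let $p=n$, $X\sim\mathbb N(0,I)$ and $Y=1+\sin X_1+\varepsilon$, with $\varepsilon$ standard normal and independent of $X$. Let each $w_j$ be the indicator of $[-1,1]$. Take a symmetric kernel of order $r\ge2$ and $\lambda_\Omega$ as in Assumption 4. Let $h_j=n^{-\gamma}$, where $1/(2r+1)\le\gamma<1/3$.

Then $s_\Omega\delta+\rho_n=o(\nu_n)$. For every sequence $\lambda_\beta=o(\nu_n)$, both bounds in (3.2) fail with probability tending to one.

With the biweight kernel and $r=2$, for instance, this example satisfies LT's Assumptions 1–6 as well as ours.

## 4 Conclusion

The error of the Gaussian copula ADE can be bounded without linearizing its score. Hölder's inequality handles the copula, and conditioning removes the response. What remains is a univariate statistic with bounded differences. This gives the rate stated by Liu and Tao, apart from an explicit boundary term. With a symmetric kernel, tapering the weights to zero at the trimming points removes the correction.

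## References

Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Annals of Statistics*, 46. arXiv:1502.07641.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2:499–526.

Cai, T., Liu, W., and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106:594–607.

Cattaneo, M. D., Crump, R. K., and Jansson, M. (2013). Generalized jackknife estimators of weighted average derivatives. *Journal of the American Statistical Association*, 108:1243–1256.

Combes, R. (2015). An extension of McDiarmid's inequality. arXiv:1511.05240.

Härdle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *Journal of the American Statistical Association*, 84:986–995.

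Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Liu, R. and Tao, J. (2021). Estimation and inference of semiparametric single-index models with high-dimensional covariates. Working paper.

Major, P. (2006). An estimate on the supremum of a nice class of stochastic integrals and U-statistics. *Probability Theory and Related Fields*, 134:489–537.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18:1269–1283.

Newey, W. K. and Stoker, T. M. (1993). Efficiency of weighted average derivative estimators and index models. *Econometrica*, 61:1199–1223.

Powell, J. L., Stock, J. H., and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica*, 57:1403–1430.

*Restricted eigenvalues and max-norm bounds for normal-score correlation matrices* (2026). arXiv:2612.30003.

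Singh, S. and Póczos, B. (2014). Exponential concentration of a density functional estimator. *Advances in Neural Information Processing Systems*, 27. arXiv:1603.08584.

Yang, Z., Balasubramanian, K., and Liu, H. (2017). On Stein's identity and near-optimal estimation in high-dimensional index models. arXiv:1709.08795.

Yu, P. (2014). A note on average derivative estimation. Working paper, University of Auckland.

## Appendix A: Proofs of Main Results

We use four standard inequalities (Boucheron et al., 2013; Massart, 1990).

- **Bernstein.** An average of $n$ i.i.d. variables, bounded by $L$ and with variance at most $v$, deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2/(v+Lt)}$.
- **McDiarmid.** Suppose a function of $n$ independent variables changes by at most $L/n$ when one variable changes. Then it deviates from its mean by more than $t$ with probability at most $2e^{-2nt^2/L^2}$.
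- **Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
- **DKW.** The uniform error of an empirical distribution function exceeds $t$ with probability at most $2e^{-2nt^2}$.

Assumption 3 implies that $\mathcal X_j^+$ has bounded length and that $c\le F_j\le1-c$ on $\mathcal X_j$. Hence $\phi(Z_j)\ge c$ when $X_j\in\mathcal X_j$. Assumption 4 makes $\delta$ small. Finally, $\Omega_{jj}\ge1$ gives $c_\Omega,M_\Omega\ge1$, so $\delta\le M_\Omega\delta\le\rho_n$.

**Proof of Proposition 1.** Fix $j$, and put $\xi=Yw_j(X_j)$ and $\eta=\xi U_j/\phi(Z_j)$. Then

$$\beta^*_{0,j}=P[\xi f_j'/f_j+\eta f_j].$$

The Gaussian variable $U_j$ has variance $\Omega_{jj}-1\le C$ and is uncorrelated with $Z_j$, hence independent of $X_j$. In particular, $\xi$ and $\eta$ have bounded sub-exponential norms.

*Step 1: Replace the copula estimates.* Let $N(v)=n^{-1}\sum_i|Y_iv_i|$, a seminorm on $\mathbb R^n$. By DKW and Lemma 1(i), with probability $1-O(p^{-1})$,

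$$|1/\phi(\hat Z_{ij})-1/\phi(Z_{ij})|\le C\delta\quad\text{and}\quad|\hat f_j(X_{ij})|\le C$$

for all $i,j$ with $X_{ij}\in\mathcal X_j$. We also have

$$\hat U_i-U_i=(\Omega-\hat\Omega)\hat Z_i+(I-\Omega)(\hat Z_i-Z_i).$$

Lemmas 2 and 3 therefore give, simultaneously for all $j$,

$$\begin{aligned}\big|\check\beta_j-\mathbb P_n[\xi\hat f_j'/\hat f_j+\eta\hat f_j]\big|&\le C\delta N(\hat U_{\cdot j})+CN(\hat U_{\cdot j}-U_{\cdot j})\\&\le C\big(M_\Omega\delta+\|\hat\Omega-\Omega\|_1\big)\le C\rho_n.\end{aligned}\tag{A.1}$$

*Step 2: Condition on the $j$-th covariate.* We have $G_j(x)=\mathbb E[\xi\mid X_j=x]$. Let $H_j(x)=\mathbb E[\eta\mid X_j=x]$. Let $e_i$ be either $\xi_i-G_j(X_{ij})$ or $\eta_i-H_j(X_{ij})$, and let $d_i\in[-1,1]$ be any functions of the column $X_{\cdot j}$.

Given that column, the $e_i$ are independent and centered. Since $\exp(x)\le1+x+x^2\exp|x|$, for $|t|\le c$ we obtain

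$$\mathbb E\exp\Big(t\sum_id_ie_i\Big)\le\mathbb E\prod_i\Big(1+t^2\,\mathbb E\big[e_i^2\exp|te_i|\ \big|\ X_{ij}\big]\Big)\le(1+Ct^2)^n.$$

The last step uses the independence of the factors. Markov's inequality with $t=\pm\delta$ gives $|n^{-1}\sum_id_ie_i|\le C\delta$ with probability $1-O(p^{-2})$.

Take $d_i$ to be a small constant multiple of $(\hat f_j'/\hat f_j)(X_{ij})$ or of $\hat f_j(X_{ij})$. Set it to zero unless $X_{ij}\in\mathcal X_j$ and the event in Lemma 1(i) holds. With probability $1-O(p^{-2})$, this yields

$$\mathbb P_n[\xi\hat f_j'/\hat f_j+\eta\hat f_j]=\mathbb P_n[G_j\hat f_j'/\hat f_j+H_j\hat f_j]+O(\delta). \tag{A.2}$$

*Step 3: Apply the univariate lemma.* The function $H_j$ is bounded, by $\mathbb E[\varepsilon\mid X]=0$, Assumption 1 and Cauchy–Schwarz. To see that $G_j$ is Lipschitz on $\mathcal X_j$, write

$$\mathbb E[Y\mid X_j=x]=\int m\Big(\beta_{0,j}x+\sum_{k\ne j}\beta_{0,k}F_k^{-1}(\Phi(z_k))\Big)\,\pi(z_{-j}\mid x)\,dz_{-j},$$

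where $\pi$ is the Gaussian conditional density of $Z_{-j}$. The $x$-derivative of the integrand is

$$\big\{\beta_{0,j}m'+mU_jf_j(x)/\phi(Z_j)\big\}\pi.$$

Its absolute integral is at most $C$, again by Assumption 1 and Cauchy–Schwarz. By Fubini's theorem the conditional mean is Lipschitz. It is also bounded, so $G_j$ is bounded and Lipschitz on $\mathcal X_j$.

Since $P[G_jf_j'/f_j+H_jf_j]=\beta^*_{0,j}$, Lemma 1(ii) shows that the right side of (A.2) equals

$$\beta^*_{0,j}+B_j+O\big(\delta+h_j^r+|K'(0)|/(nh_j^2)\big)$$

with probability $1-O(p^{-2})$. Take a union bound over $j$ and combine with (A.1). $\square$

**Proof of Theorem 1.** If $\nu_n=0$, then $B_j=0$ and $K'(0)=0$. Otherwise, apply Bernstein's inequality at the $2p$ endpoints. The summands of $\hat f_j$ have size and variance $O(1/h_j)$, and the bias is $O(h_j^r)$. Thus $\max_j|B_j|\le C(\rho_n+\nu_n)$ with probability $1-O(p^{-1})$. Also, $1/(nh_j^2)\le(nh_j)^{-1/2}\le C\nu_n$.

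In both cases, Proposition 1 gives $|\check\beta-\beta_0^*|_\infty\le\lambda_\beta/2$. If $\beta^*_{0,j}\ge0$, monotonicity of (2.1) implies

$$(\beta^*_{0,j}-\lambda_\beta)_+\le\hat\beta^*_{n,j}\le\beta^*_{0,j}.$$

The negative case is symmetric. This proves (3.1), and summing over the support gives (3.2). $\square$

**Proof of Corollary 1.** By (3.1), $\hat\beta^*_{n,1}$ has the sign of $\mu$. The inequality $\big|u/|u|_2-v/|v|_2\big|_2\le2|u-v|_2/|v|_2$ gives the case $\ell=2$. The support of $\hat\beta_n$ lies in that of $\beta_0$, so Cauchy–Schwarz gives $\ell=1$. $\square$

**Proof of Proposition 2.** Here $\dot l_j(X)=-X_j$. By symmetry, $\beta^*_{0,j}=0$ for $j\ge2$, while

$$\beta^*_{0,1}=-\mathbb E[X_1\sin X_1\,\mathbb I\{|X_1|\le1\}]\ne0.$$

Hence $s_\beta=1$. Write $h=n^{-\gamma}$. We have $s_\Omega=0$, $q=0$, $c_\Omega=M_\Omega=1$ and $h^r\le(nh)^{-1/2}$, so $\rho_n=h^r+\delta=o(\nu_n)$.

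For $j\ge2$, $G_j=1$ on $[-1,1]$, and therefore $B_j=\hat f_j(1)-\hat f_j(-1)$. These variables are independent across $j$. Each averages $n$ centered i.i.d. terms with variance of exact order $h^{-1}$ and third absolute moment $O(h^{-2})$. Put $t=\sqrt{(\log n)/2}$. For large $n$, the Berry–Esseen theorem gives

$$\Pr\big\{B_j>t\sqrt{\operatorname{Var}B_j}\big\}\ge1-\Phi(t)-\frac{C}{\sqrt{nh}}\ge\frac{cn^{-1/4}}{\sqrt{\log n}}-Cn^{-1/3}\ge n^{-1/3}.$$

Consequently, $\max_{j\ge2}B_j\ge c\nu_n$ with probability tending to one. By Proposition 1 and $K'(0)=0$, the same holds for $\max_{j\ge2}\check\beta_j$, with a smaller $c$. Thresholding moves each coordinate by at most $\lambda_\beta=o(\nu_n)$. Hence $|\hat\beta_n^*-\beta_0^*|_\infty>\lambda_\beta$ with probability tending to one. $\square$

## Appendix B: Technical Proofs

### B.1 The Univariate Statistic

Fix a coordinate and drop its index. In this subsection, $X_1,\dots,X_n$ are scalars with density $f$, and $\mathcal X=[a,b]$. Let $G,H$ be bounded by $C$ and vanish outside $\mathcal X$, and let $G$ be $C$-Lipschitz on $\mathcal X$. Write $\psi[u]=Gu'/u+Hu$ on $\mathcal X$, and $\psi[u]=0$ elsewhere.

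**Lemma 1.** (i) There is a permutation-invariant set $\mathcal E$ of samples, of probability at least $1-(np)^{-2}$, on which

$$c\le\hat f\le C,\qquad|\hat f-f|\le Ch,\qquad|\hat f'|\le C\qquad\text{throughout }\mathcal X.$$

(ii) With probability $1-O(p^{-2})$,

$$\Big|\mathbb P_n\psi[\hat f]-P\psi[f]-[G(\hat f-f)]_a^b\Big|\le C\Big(\delta+h^r+\frac{|K'(0)|}{nh^2}\Big).$$

*Proof.* Put $k_y(x)=h^{-1}K((y-x)/h)$, so that $\hat f=n^{-1}\sum_ik_{X_i}$. In either variable, $k_y(x)$ has supremum and total variation $O(h^{-1})$. For its $x$-derivative $k_y'(x)$, both are $O(h^{-2})$.

(i) Divide $\mathcal X^+$ into $O(h^{-2})$ cells of length at most $h^2$. Let $\mathcal E$ be the event that $|\mathbb P_n(J)-P(J)|\le h^2$ for every interval $J$ of length at most $4h$ that is a union of cells. Bernstein's inequality gives

$$\Pr(\mathcal E^c)\le Ch^{-4}e^{-cnh^3}\le(np)^{-2}.$$

Every subinterval of $\mathcal X^+$ of length at most $2h$ lies between two such unions (the smaller possibly empty) that differ by at most two cells. Its discrepancy on $\mathcal E$ is therefore $O(h^2)$. Let $u$ vanish outside such a subinterval. Writing $u$ there as a difference of monotone functions and integrating over their level sets gives

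$$|\mathbb P_nu-Pu|\le Ch^2\,\mathrm{TV}(u)\quad\text{on }\mathcal E, \tag{B.1}$$

where $\mathrm{TV}$ is total variation on $\mathbb R$. This holds for all such $u$ at once, so $u$ may depend on the sample.

In particular, $|\hat f-\mathbb E\hat f|\le Ch$ and $|\hat f'-\mathbb E\hat f'|\le C$ on $\mathcal X$. From $\mathbb E\hat f(x)=\int K(t)f(x+th)\,dt$ we get $|\mathbb E\hat f-f|\le Ch^r$ and $|\mathbb E\hat f'|\le C$. This proves (i).

(ii) Define

$$T=\mathbb P_n\psi[\hat f]-[G\hat f]_a^b,\qquad\theta(u)=P\psi[u]-[Gu]_a^b.$$

We must bound $T-\theta(f)$. Note that $|T|\le C$ on $\mathcal E$.

*Bounded differences.* Take two samples in $\mathcal E$ that differ in $d$ positions, and label their statistics by $1$ and $2$. Put

$$A=G/\hat f_1,\qquad R=H-G\hat f_2'/(\hat f_1\hat f_2),\qquad\Lambda(u)=\mathbb P_{n,1}[Au'+Ru]-[Gu]_a^b,$$

with $A=R=0$ outside $\mathcal X$. Direct subtraction gives the exact identity

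$$T_1-T_2=(\mathbb P_{n,1}-\mathbb P_{n,2})\psi[\hat f_2]+\Lambda(\hat f_1-\hat f_2).$$

The first term is $O(d/n)$. The function $n(\hat f_1-\hat f_2)$ is a signed sum of $2d$ functions $k_y$. So the second term is also $O(d/n)$, provided that $\sup_y|\Lambda(k_y)|\le C$.

To check this bound, note from (i) that $A$ and $R$ are bounded and that $A$ is $C$-Lipschitz on $\mathcal X$. By (B.1), the set $\mathcal X\cap[y-h,y+h]$ has empirical mass $O(h)$, so $\mathbb P_{n,1}|Rk_y|\le C$. Since $\mathrm{TV}(Ak_y')\le Ch^{-2}$, (B.1) and integration by parts give

$$\mathbb P_{n,1}[Ak_y']=\int_a^bAfk_y'+O(1)=[Afk_y]_a^b+O(1)=[Gk_y]_a^b+O(1).$$

The second equality uses $|(Af)'|\le C$ and $\int|k_y|\le C$. The third uses $|Af-G|\le Ch$. Thus $|\Lambda(k_y)|\le C$, and $|T_1-T_2|\le Cd/n$.

Extend $T$ to all samples $\mathbf x$ by $\inf_{\mathbf x'\in\mathcal E}\{T(\mathbf x')+Cd(\mathbf x,\mathbf x')/n\}$, where $d$ is the Hamming distance, and truncate the result to $[-C,C]$. Call this function $\bar T$. It is Lebesgue measurable, because the strict sublevel sets of the infimum are projections of Borel sets. It equals $T$ on $\mathcal E$, and it changes by at most $C/n$ when one observation changes. McDiarmid's inequality gives

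$$|\bar T-\mathbb E\bar T|\le C\delta\quad\text{with probability }1-O(p^{-2}). \tag{B.2}$$

*The mean.* Let $\tilde f=\hat f-k_{X_1}/n$, which does not depend on $X_1$. Put $\kappa=1/(nh)+|K'(0)|/(nh^2)$. The difference $\hat f-\tilde f$ is $O(1/(nh))$. Its derivative is bounded, and at $X_1$ it equals $-K'(0)/(nh^2)$.

Hence, for suitable constants, $\mathcal E$ is contained in the event $\tilde{\mathcal E}$ that $c\le\tilde f\le C$ and $|\tilde f'|\le C$ on $\mathcal X$. This event is independent of $X_1$. We use exchangeability, then replace $(\hat f,\mathcal E)$ by $(\tilde f,\tilde{\mathcal E})$, and finally integrate out $X_1$:

$$\mathbb E\bar T=\mathbb E\Big[\mathbb I_{\mathcal E}\big(\psi[\hat f](X_1)-[G\hat f]_a^b\big)\Big]+O(n^{-2})=\mathbb E\big[\mathbb I_{\tilde{\mathcal E}}\,\theta(\tilde f)\big]+O(\kappa).$$

Put $D=\tilde f-f$ and, on $\tilde{\mathcal E}$, $L=\log(\tilde f/f)$. Since $\tilde f'/\tilde f-f'/f=L'$, integration by parts gives

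$$\theta(\tilde f)-\theta(f)=[GfL-GD]_a^b-\int_a^b(Gf)'L+\int_a^bHfD.$$

No derivative of $\tilde f$ remains, and all coefficients are bounded and nonrandom. On $\tilde{\mathcal E}$ we have $L=D/f+O(D^2)$. Uniformly on $\mathcal X$,

$$|\mathbb ED|\le C(h^r+1/n),\qquad\operatorname{Var}D\le\frac C{nh},\qquad\mathbb E\big[|D|\,\mathbb I_{\tilde{\mathcal E}^c}\big]\le\frac C{n^2h}.$$

It follows that $\mathbb E\bar T=\theta(f)+O(h^r+\kappa)$. Since $1/(nh)\le n^{-2/3}\le C\delta$, this and (B.2) prove (ii). $\square$

### B.2 The Copula Estimates

**Lemma 2.** With probability $1-O(p^{-1})$, for all $k$,

$$N(\hat Z_{\cdot k})\le C,\qquad N(\hat Z_{\cdot k}-Z_{\cdot k})\le C\delta.$$

*Proof.* Write $\|v\|_{n,\alpha}=(n^{-1}\sum_i|v_i|^\alpha)^{1/\alpha}$. Take conjugate exponents $(\alpha,\alpha')=(2,2)$ if $p\ge n$, and $(4/3,4)$ otherwise. Then $\|Y\|_{n,\alpha'}\le C$ with probability $1-O(p^{-1})$, by Chernoff's bound in the first case and Chebyshev's in the second.

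The column $\hat Z_{\cdot k}$ is a permutation of the numbers $\Phi^{-1}(u_i)$, where $u_i=i/(n+1)$. Comparison with $\int_0^1\Phi^{-1}(u)^2du=1$ gives $\|\hat Z_{\cdot k}\|_{n,2}^2\le2$, which proves the first claim. By Hölder's inequality, the second follows if

$$\Delta_k:=\|\hat Z_{\cdot k}-Z_{\cdot k}\|_{n,\alpha}=\big\|\big(Z_{(i)}-\Phi^{-1}(u_i)\big)_i\big\|_{n,\alpha}\le C\delta,$$

where the $Z_{(i)}$ are the order statistics of $Z_{\cdot k}$. Sorting does not increase Euclidean distance, so $\Delta_k$ is an $n^{-1/2}$-Lipschitz function of a standard Gaussian vector. Thus $\Delta_k\le\mathbb E\Delta_k+2\delta$ with probability at least $1-p^{-2}$.

It remains to bound the mean. Let $V_i=\Phi(Z_{(i)})$. By Rényi's representation, $-\log V_i$ has the law of $\sum_{l=i}^nE_l/l$, with independent standard exponentials $E_l$. Its variance is at most $2/i$, and its mean is within $1/i$ of $-\log u_i$. Hence $\mathbb E\log^2(V_i/u_i)\le3/i$, and the symmetric bound holds for $1-V_i$. Since $(\Phi^{-1})'(u)\le C\{1/u+1/(1-u)\}$,

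$$\mathbb E\big(Z_{(i)}-\Phi^{-1}(u_i)\big)^2\le\frac{C}{\min(i,n+1-i)}.$$

Jensen's inequality gives $\mathbb E\Delta_k\le C(n^{-1}\sum_ii^{-\alpha/2})^{1/\alpha}$. This is $O(\sqrt{\log n/n})$ if $p\ge n$ and $O(n^{-1/2})$ otherwise, so it is $O(\delta)$ in both cases. A union bound over $k$ finishes the proof. $\square$

**Lemma 3.** With probability $1-O(p^{-1})$,

$$\|\hat\Omega\|_1\le M_\Omega,\qquad\|\hat\Omega-\Omega\|_1\le Cc_\Omega(M_\Omega\delta)^{1-q}.$$

*Proof.* We first show that $\Omega$ satisfies the CLIME constraints. A U-statistic of order two is an average of means of $\lfloor n/2\rfloor$ i.i.d. copies of its kernel (Hoeffding, 1963). If the kernel has bounded sub-Gaussian norm, the Jensen and Chernoff inequalities place the statistic within $C\delta$ of its mean with probability $1-O(p^{-3})$.

Consequently, $\|\hat\tau-\tau\|_\infty\le C\delta$ with probability $1-O(p^{-1})$, where $\tau=\mathbb E\hat\tau$ satisfies the classical identity $\Sigma_{jk}=\sin(\pi\tau_{jk}/2)$. For bounded $M_\Omega$, this already gives feasibility. To allow $M_\Omega$ to grow, use Taylor's formula:

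$$(\hat\Sigma\Omega-I)_{jl}=\sum_kv_k(\hat\tau_{jk}-\tau_{jk})+O(M_\Omega\delta^2),\qquad v_k=\frac\pi2\cos\Big(\frac{\pi\tau_{jk}}2\Big)\Omega_{kl}.$$

Here $|v|_2\le C$. The sum is a centered U-statistic whose uncentered kernel has absolute value $|v^\top\operatorname{sign}(Z-Z')|$, with $Z'$ an independent copy of $Z$.

Lemma 4.5 of Barber and Kolar (2018) states that, for a centered Gaussian vector $W$, $\|v^\top\operatorname{sign}W\|_{\psi_2}\le C|v|_2$, where $C$ depends only on the condition number of its covariance. A union bound and $M_\Omega\delta\le1$ now give $\|\hat\Sigma\Omega-I\|_\infty\le C_1\delta\le\lambda_\Omega$ with probability $1-O(p^{-1})$.

On this event, minimality gives $|\hat\Omega_{\cdot j}|_1\le|\tilde\Omega_{\cdot j}|_1\le|\Omega_{\cdot j}|_1\le M_\Omega$. The identity

$$\tilde\Omega-\Omega=\Omega(\hat\Sigma\tilde\Omega-I)+(I-\Omega\hat\Sigma)\tilde\Omega$$

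then yields $\|\hat\Omega-\Omega\|_\infty\le\|\tilde\Omega-\Omega\|_\infty\le t:=2M_\Omega\lambda_\Omega$.

Any two numbers with $|x-y|\le t$ satisfy $|x-y|\le|x|-|y|+2\min(|y|,t)$. Summing down column $j$ gives

$$|\hat\Omega_{\cdot j}-\Omega_{\cdot j}|_1\le2\sum_k\min(|\Omega_{kj}|,t)\le2c_\Omega t^{1-q}\le Cc_\Omega(M_\Omega\delta)^{1-q}.\qquad\square$$
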